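# Nonparametric estimation of the dependence function for a multivariate extreme value distribution from its winning components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimator of Zhang, Wells and Peng sees a \(p\)-variate extreme value vector only through the index of its most extreme weighted component, the winner. However, it needs this index for a continuum of weights. We study the estimation of the Pickands dependence function when each of \(n\) independent vectors reveals only its winners under \(k\) known weightings of its standardized components. Here \(p\) and \(k\) are fixed, and no smoothness is assumed. When the statistician chooses the weights, a mean integrated square error of order \(1/n\) is attainable if and only if \(k\ge p-1\). For \(k\le p-3\) and sequentially chosen weights, the minimax uniform error has exact order \((\log n/n)^{p/(3p-2-k)}\). This beats \(n^{-1/3}\) in every such dimension, whereas nonsequential designs cannot beat \(n^{-1/(p-1)}\). For \(k=1\) and \(p\ge4\), the minimax mean integrated square error has exact order \(n^{-2p/(3p-3)}\). The last rate also holds, locally and up to an additive constant, for the surplus function of an arbitrary additive random utility model, under an unknown design density bounded away from zero and infinity.

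*AMS subject classification:* 62G32; 62G05; 62L05

*Keywords:* Competing risks; Dependence function; Discrete choice; Minimax rate; Multivariate extreme value distribution; Sequential design

## 1. Introduction

Let \(X=(X_1,\ldots,X_p)\) have a multivariate extreme value distribution with margins \(F_j\), and put \(Y_j=-\log F_j(X_j)\). Then
\[
P(Y_1>y_1,\ldots,Y_p>y_p)=e^{-\ell(y)},\qquad \ell(y)=\Big(\sum_jy_j\Big)A\Big(\frac{y}{\sum_jy_j}\Big),
\]
where \(A\) is the dependence function of Pickands [19], defined on the unit simplex \(\Delta\subset\mathbb R^p\). For weights \(s\in\Delta\), call
\[
J(s)=\arg\min_j\,Y_j/s_j
\]
the *winner*. We set \(Y_j/0=\infty\) and resolve ties in favor of the smallest index.

Zhang, Wells and Peng [22] extended the estimator of Capéraà et al. [1] to all dimensions by writing \(\log A\) as an integral of the distribution function of an auxiliary ratio. The event that their \(j\)th ratio exceeds \(z\) is, apart from ties, the event that \(j\) wins under certain weights. Their identity therefore says that winning probabilities determine \(A\), and their estimator is a function of winners alone. It uses infinitely many winners from each vector, however. Later work on optimal weighting, unknown margins and shape constraints [7,9,10] also requires complete vectors.

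In two major applications the vector is never seen. In McFadden's generalized extreme value model [16], \(\log s_j-\log Y_j\) is the utility of alternative \(j\), the weights are set by prices, and \(J(s)\) is the choice. A respondent may be asked once or a few times. In a series system with dependent lifetimes \(Y_j\) accelerated by loads \(s_j\), the winner is the cause of failure. We ask how many winners per vector are needed to keep the rate of [22], and what is possible with fewer.

Nonparametric identification and estimation in such models are studied in [4,12,15], and the relation between choice probabilities and extreme value laws in [5]. For \(p=2\) and one winner per vector, the problem concerns smooth functionals of current status data [8]. In higher dimensions, the rate \(n^{-1/3}\), up to logarithms, is known for multivariate current status data [6] and for entirely monotone regression [3]. Those results concern functions like the winning probabilities and do not give the faster rates obtained here for \(A\). Hall and Yatchew [11] showed that data on derivatives can improve rates in smooth regression. To our knowledge, minimax rates for \(A\) based on winners have not been obtained for any \(p\ge3\).

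We show that \(p-1\) winners per vector are necessary and sufficient for the parametric rate in mean integrated square error. For sequential designs we find the minimax exponent for every smaller number of winners, and it always exceeds \(1/3\).

Section 2 gives the estimators and the results for designed experiments, and Section 3 compares the rates. Section 4 treats observational choice data. The Appendix contains the proofs.

## 2. The proposed estimators and the main results

Put \(d=p-1\). Let \(\Pi\) be the orthogonal projection onto \(V=\{x\in\mathbb R^p:\sum_jx_j=0\}\), and let \(\mu\) be the law of \(W=\Pi\log Y\). Under weights proportional to \(e^{x}\), the winner maximizes \(x_j-W_j\). Write \(\pi_j(x)\) for the probability that it equals \(j\).

Since \(\min_jY_je^{-x_j}\) is exponential with rate \(\ell(e^x)\), we have, as in [9],
\[
S(x):=\log\ell(e^x)=E\max_j(x_j-W_j).\tag{2.1}
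\]
The vector \(\pi(x)\) is a subgradient of the convex function \(S\). Hence
\[
S(x+v)-S(x)=\int_0^1v\cdot\pi(x+tv)\,dt.\tag{2.2}
\]
Along coordinate directions this is the identity of [22]. In economics it is the Williams–Daly–Zachary relation [17], and \(S\) is called the surplus function.

Let \(D\subset V\) be compact and convex with nonempty interior, and let \(\varphi\) be a smooth probability density supported in that interior. Averaging (2.2) gives Sobolev's integral representation: for \(x\in D\),
\[
S(x)-\int\varphi S=\sum_{j=1}^pT_j\pi_j(x),\qquad
T_jf(x)=\int_0^1\!\!\int\varphi(z)(x_j-z_j)f\{x+t(z-x)\}\,dz\,dt.\tag{2.3}
\]

Each \(\pi_j\) is estimated in its own coordinates \(u_l=x_j-x_l\), \(l\ne j\), which we call *chart \(j\)*. In this chart it is a distribution function:
\[
\pi_j=P\{W_j-W_l\in I_l(u_l)\text{ for all }l\neq j\},
\]
where \(I_l(u)=(-\infty,u)\) for \(l<j\) and \(I_l(u)=(-\infty,u]\) for \(l>j\).

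On a cube in chart \(j\) we use the tensor Haar system. A *shape* is a vector \(\lambda\in\{0,1,2,\ldots\}^d\), and \(|\lambda|\) is the sum of its entries. If \(\lambda_l\ge1\), cut the \(l\)th side into \(2^{\lambda_l-1}\) equal intervals and attach to each its Haar function with values \(\pm1\). If \(\lambda_l=0\), attach the constant \(1\) to the whole side. Taking products gives \(N_\lambda\asymp2^{|\lambda|}\) boxes \(R=\prod_l[\alpha_l,\beta_l]\) and functions \(\chi_R\) vanishing outside them. On the cube,
\[
\pi_j=\sum_\lambda f_\lambda,\qquad f_\lambda=\sum_{R\text{ of shape }\lambda}a_R\chi_R,\qquad a_R=\frac1{|R|}\int_R\pi_j\chi_R .
\]
Put \(R_l^*=I_l(\beta_l)\setminus I_l(\alpha_l)\) if \(\lambda_l\ge1\), and \(R_l^*=I_l(\beta_l)\) otherwise. For a given shape, the sets \(R^*=\prod_lR_l^*\) are disjoint. For a set \(K\) of coordinates, define
\[
v_K(R)=P(W_j-W_l\in R_l^*\text{ for all }l\in K).
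\]

Repeated weighings reduce the variance of an estimate of \(a_R\). Choose \(K\) with \(|K|\le k-1\), draw \(u\) uniformly in \(R\), and weigh the vector at \(u\). For each \(l\in K\) with \(\lambda_l\ge1\), also weigh \(j\) against \(l\) alone at \(u_l=\alpha_l\). These weighings reveal
\[
B_{R,K}=\chi_R(u)\,1\{j\text{ wins at }u\}\prod_{l\in K,\ \lambda_l\ge1}1\{W_j-W_l\notin I_l(\alpha_l)\}.
\]
If \(\lambda_l\ge1\) and \(W_j-W_l\in I_l(\alpha_l)\), the first indicator does not depend on \(u_l\), and \(\chi_R\) averages to zero over \(u_l\). So the last product does not affect the mean, and
\[
EB_{R,K}=a_R,\qquad |B_{R,K}|\le1,\qquad EB_{R,K}^2\le v_K(R).\tag{2.4}
\]

Our estimators insert estimates of the \(\pi_j\) and of \(\int\varphi S\) into (2.3). Given the resulting \(\hat S\), we put
\[
\hat A(s)=\min\Big\{1,\ e^{\hat S(x)}\Big/\sum_je^{x_j}\Big\},\qquad x=\Pi\log s,
\]
so that \(|\hat A-A|\le|\hat S-S|\). The sequential estimator locates the boxes with large mass \(\mu(R^*)\) by bisection, estimates only their coefficients, and selects \(K\) separately for each box.

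We now specify the experiment. Independent copies of \(Y\), \(n\) in number, are examined one after another. Each is weighed at most \(k\) times, and only the weights and winners are recorded. A weighting may depend on external randomization and on earlier winners of the same vector. A *sequential* design may also use the results for earlier vectors, whereas a *nonsequential* design may not. Define
\[
U_{n,k}=\inf\sup_AE\sup_{s\in\Delta}|\hat A(s)-A(s)|,\qquad
M_{n,k}=\inf\sup_AE\int_\Delta(\hat A-A)^2ds .
\]
The supremum is over all \(p\)-variate dependence functions, and the infimum is over sequential designs and estimators. Write \(U^\circ_{n,k}\) and \(M^\circ_{n,k}\) for the nonsequential versions. For \(k\le p-2\), put
\[
\kappa=\frac{p}{3p-2-k}.
\]
The constants \(C\), and those implicit in \(\lesssim\) and \(\asymp\), depend on \(p\) and \(k\) but not on \(A\) or \(n\).

**Theorem 1.** *Fix \(p\ge3\) and \(k\ge1\).*

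(i) *If \(k\le p-3\), then \(U_{n,k}\asymp(\log n/n)^{\kappa}\).*

(ii) *If \(k\ge p-2\), then \(n^{-1/2}\lesssim U_{n,k}\lesssim n^{-1/2}(\log n)^C\).*

(iii) *For every \(k\), \(n^{-1/(p-1)}\lesssim U^\circ_{n,k}\lesssim n^{-1/(p-1)}(\log n)^C\).*

**Theorem 2.** *Fix \(p\ge2\) and \(k\ge1\). Then \(M_{n,k}=O(1/n)\) if and only if \(k\ge p-1\). More precisely:*

(i) *If \(k\ge p-1\), then \(M_{n,k}\asymp M^\circ_{n,k}\asymp1/n\).*

(ii) *If \(k=p-2\), then \(\log n/n\lesssim M_{n,k}\lesssim(\log n)^C/n\). If \(k\le p-3\), then \(n^{-2\kappa}\lesssim M_{n,k}\lesssim(\log n/n)^{2\kappa}\).*

(iii) *For one winner per vector, \(M_{n,1}\asymp M^\circ_{n,1}\asymp r_n\), where*
\[
r_n=\begin{cases}1/n,&p=2,\\ \log n/n,&p=3,\\ n^{-2p/(3p-3)},&p\ge4.\end{cases}\tag{2.5}
\]

**Remark 1.** The upper bounds can be attained by genuine dependence functions. These form a totally bounded class for the supremum norm. Replace \(\hat A\) by the closest member, in the norm of the loss, of a finite \(n^{-1}\)-net of this class. The error is at most doubled, apart from a term of order \(1/n\).

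**Remark 2.** For \(k=1\), all lower bounds remain valid if the failure time \(\min_jY_j/s_j\) is recorded with the winner. They also remain valid if the complete ranking of the \(Y_j/s_j\) is recorded instead. Neither addition improves the exponents.

**Remark 3.** We do not determine the powers of \(\log n\) in Theorem 1(ii), (iii) and Theorem 2(ii), or the growth of the constants with \(p\).

## 3. Comparison of the rates

Table 1 lists the exponent \(a\) for which the minimax error is \(n^{-a}\) up to logarithms. The last three rows apply both to the uniform error and to the root mean integrated square error.

**Table 1.** Minimax exponents

| Design | \(p=3\) | \(p=4\) | \(p=6\) | \(p=10\) | limit in \(p\) |
|---|---|---|---|---|---|
| Nonsequential, any fixed \(k\), uniform error | 1/2 | 1/3 | 1/5 | 1/9 | 0 |
| Sequential, \(k=1\) | 1/2 | 4/9 | 2/5 | 10/27 | 1/3 |
| Sequential, \(k=2\) | 1/2 | 1/2 | 3/7 | 5/13 | 1/3 |
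| Sequential, \(k=3\) | 1/2 | 1/2 | 6/13 | 2/5 | 1/3 |

The exponent \(\kappa\) has an informal explanation. A perturbation of \(A\) of height \(h^p\) on a cube of side \(h\) changes probabilities by \(h^d\). With \(k\) weighings one can confine attention to a near tie among \(k\) components, an event of probability \(h^{k-1}\). Detecting the perturbation then takes \(h^{k-1-2d}\) vectors. There are \(h^{-d}\) cubes, so \(n\approx h^{-(3p-2-k)}\). The upper bound shows that singular dependence structures are no harder than this smooth case, provided the design can locate their mass.

## 4. An application to observational choice data

Consider an arbitrary additive random utility model. Individual \(i\) faces \(x_i\in V\) and chooses the index \(J_i\) that maximizes \(x_{ij}-W_{ij}\). The \(W_i\) are iid with *any* law \(\mu\) on \(V\). Put
\[
S(x)=E\{\max_j(x_j-W_j)-\max_j(-W_j)\}.
\]
Equations (2.2)–(2.4) continue to hold. When \(-x\) is the centered price vector and utility is measured in money, differences of \(S\) are changes in mean consumer surplus. Choices observed in a region involve only the gradient of \(S\) there, so we estimate \(S\) up to an additive constant.

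**Theorem 3.** *Let \(D\) and \(\varphi\) be as in (2.3), let \(O\) be a bounded open neighborhood of \(D\), and let \(c>0\). Suppose the \(x_i\) are iid, independent of the \(W_i\), with an unknown density lying between \(c\) and \(1/c\) on \(O\). There is an estimator \(\hat S\) based on \((x_i,J_i)_{i\le n}\) such that*
\[
\sup_\mu E\int_D\Big(\hat S-S+\int\varphi S\Big)^2dx\le Cr_n ,
\]
*with \(r_n\) as in (2.5) and \(C=C(p,D,O,\varphi,c)\). For each such design, no estimator has a worst-case risk of smaller order, even among extreme value models.*

For \(p\ge4\) the estimator is as follows. In each chart \(j\), cover \(D\) by finitely many disjoint congruent cubes inside \(O\). On each cube, regress \(1\{J_i=j\}\) by least squares on the functions \(\chi_R/\|\chi_R\|_2\) with \(2^{|\lambda|}\le n^{9/10}\). Soft-threshold the coefficients of shape \(\lambda\) at
\[
t_\lambda=2\sigma\sqrt{(|\lambda|-m_0)_+},\qquad\sigma^2=\frac1{2cn},\qquad m_0=\tfrac13\log_2n,\tag{4.1}
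\]
and insert the result into (2.3). Thresholds of this form are due to Delyon and Juditsky [2], and thresholding in tensor bases is studied by Neumann [18]. For \(p\le3\), local averages of the choices suffice.

## Appendix A.

Throughout, \(n\) is large. For \(d\ge2\), let \(\lambda_{(1)}\ge\lambda_{(2)}\) be the two largest entries of \(\lambda\), and put
\[
w_\lambda=(1+\lambda_{(1)}-\lambda_{(2)})\,2^{-\lambda_{(1)}}.
\]

**Lemma 1.** *Let \(d\ge2\). Fix \(D\), \(\varphi\) and a cube in chart \(j\), and let \(\mu\) be arbitrary.*

(a) *\(|a_R|\le\mu(R^*)\). Hence \(\sum_R|a_R|\le1\) for each shape, and \(\|f_\lambda\|_2^2\lesssim2^{-|\lambda|}\).*

(b) *For \(q\in\{2,\infty\}\), \(\|T_jf\|_{L^q(D)}\lesssim\|f\|_q\). If \(f\) is a linear combination of the \(\chi_R\) of shape \(\lambda\), then \(\|T_jf\|_{L^q(D)}\lesssim w_\lambda\|f\|_q\).*

(c) *\(\sum_{|\lambda|=m}w_\lambda\lesssim2^{-m/d}\).*

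**Proof.** (a) Given \(W\), the average over \(R\) of \(\chi_R(u)1\{j\text{ wins at }u\}\) is a product of \(d\) factors bounded by one. The \(l\)th factor vanishes unless \(W_j-W_l\in R_l^*\).

(b) The function \(x\mapsto\int_D|f\{x+t(z-x)\}|dz\) has \(L^q(D)\) norm \(\lesssim\|f\|_q\), uniformly in \(t\). To see this, change variables in \(x\) when \(t\le1/2\) and in \(z\) when \(t>1/2\). This proves the first claim.

Now let \(f\) have shape \(\lambda\). If \(\lambda_{(1)}\ge1\), then \(f\) is a first partial derivative of a function bounded pointwise by \(C2^{-\lambda_{(1)}}|f|\). If \(\lambda_{(2)}\ge1\), it is a mixed second derivative of a function bounded by \(C2^{-\lambda_{(1)}-\lambda_{(2)}}|f|\). Each integration by parts in \(z\) costs a factor \(C/t\). Thus the inner integral in (2.3) has norm at most
\[
C\min\{1,\ 2^{-\lambda_{(1)}}t^{-1},\ 2^{-\lambda_{(1)}-\lambda_{(2)}}t^{-2}\}\,\|f\|_q .
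\]
When \(\lambda_{(1)}\) or \(\lambda_{(2)}\) is zero, the corresponding term in the minimum is redundant. Integrating over \(t\) gives (b).

(c) If \(\lambda_{(1)}=m/d+i\), every entry of \(\lambda\) is within \(di\) of \(\lambda_{(1)}\). There are at most \((1+di)^d\) such shapes, and each has \(w_\lambda\le(1+di)2^{-m/d-i}\). Sum over \(i\). ∎

Let \(D_\rho\) be the centered ball of radius \(\rho\ge1\) in \(V\). Let \(\varphi_\rho\) be the corresponding dilation of a fixed density \(\varphi_1\) on \(D_1\).

**Lemma 2.** *In an extreme value model, \(P(W_j-W_l>u)\le e^{-u}\). Moreover, \(\int\varphi_\rho S\) can be estimated with mean square error \(\lesssim\rho^2/m\) from \(m\ge2\) vectors, each weighed once at weights drawn in advance.*

**Proof.** The function \(\ell\) is 1-Lipschitz in each coordinate, and \(\ell(y)\ge\max_jy_j\). Since \(\pi\) is a subgradient of \(S\), it follows that \(\pi_l(x)\le\exp(x_l-\max_jx_j)\). Applying this to the pair \((Y_j,Y_l)\) gives the tail bound.

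Let \(e_1\) be the first unit vector. As \(S(ue_1)-u\to0\) when \(u\to\infty\), (2.2) gives
\[
S(0)=\int_0^\infty\{1-\pi_1(ue_1)\}du,
\]
and the integrand is at most \(de^{-u}\). Draw \(u\) with density \(e^{-u/2}/2\) and weigh at \(ue_1\). Then \(2e^{u/2}1\{J\ne1\}\) has mean \(S(0)\) and second moment at most \(4d\).

Next draw \(z\sim\varphi_\rho\) and \(t\) uniform on \([0,1]\), and weigh at \(tz\). Then \(z_J\) has mean \(\int\varphi_\rho S-S(0)\) and is bounded by \(\rho\). Use half of the vectors for each average. ∎

**Proof of the upper bound in Theorem 3.** *The case \(p\ge4\).* Fix a chart and a cube. Let \(\Psi(x)\) be the vector of regressors and \(\Gamma=n^{-1}\sum_i\Psi(x_i)\Psi(x_i)^\top\). The dimension \(N\) of \(\Psi\) and the bound \(B=\sup|\Psi|^2\) are both \(\lesssim n^{9/10}(\log n)^{d-1}\). Also \(E\Gamma\ge cI\). By the matrix Chernoff inequality [20], \(\Gamma\ge cI/2\) except with probability at most \(N\exp\{-cn/(8B)\}\). If this fails for some cube, put \(\hat S=0\). The target is bounded, so this event contributes \(o(1/n)\) to the risk.

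Let \(\theta\) be the vector of true coefficients and \(g\) the omitted part of the Haar series. By Lemma 1(a),
\[
\|g\|_2^2\lesssim n^{-9/10}(\log n)^{d-1}=o(r_n),
\]
because \(r_n\ge n^{-8/9}\). The least squares estimator is \(\theta+\delta+\xi\), where \(\delta\) is due to \(g\) and \(\xi\) to the noise. We have \(|\delta|^2\le2(cn)^{-1}\sum_ig(x_i)^2\). Soft thresholding is 1-Lipschitz and \(T_j\) is bounded on \(L^2\), so \(\delta\) contributes \(o(r_n)\) and may be dropped.

Given the design, Hoeffding's inequality yields \(P(|\xi_R|>t)\le2e^{-t^2/(2\sigma^2)}\). Thresholding \(\theta_R+\xi_R\) at \(t\) gives an error of at most
\[
\min(|\theta_R|,2t)+(|\xi_R|-t)_+,
\]
and \(E(|\xi_R|-t)_+^2\le4\sigma^2e^{-t^2/(2\sigma^2)}\). For a shape with \(|\lambda|=m\), Lemma 1(a) gives \(\sum_R|\theta_R|\lesssim2^{-m/2}\). By (4.1), the thresholded block \(\tilde f_\lambda\) therefore satisfies
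\[
E\|\tilde f_\lambda-f_\lambda\|_2^2\lesssim t_\lambda2^{-m/2}+2^m\sigma^2e^{-2(m-m_0)_+}\lesssim n^{-2/3}\min(1,2^{m-m_0}).
\]
By Minkowski's inequality and Lemma 1(b), (c), the root risk is at most a constant times
\[
n^{-1/3}\sum_m2^{-m/d}\min\{1,2^{(m-m_0)/2}\}\lesssim n^{-1/3}2^{-m_0/d}=r_n^{1/2}.
\]
The inequality uses \(d\ge3\).

*The case \(p\le3\).* We give the argument for all \(d\), as it is needed again. Partition \(V\) into cubic cells of side \(h=(C_1\log n/n)^{1/d}\). For large \(C_1\), with probability at least \(1-n^{-2}\), every cell meeting \(D\) contains at least \(cnh^d/2\) design points. Put \(\hat S=0\) otherwise. Let \(\hat\pi\) be the vector of choice frequencies in each cell, let \(\bar\pi\) be its conditional mean given the design, and put \(\hat S=\sum_jT_j\hat\pi_j\).

The winner can change from \(j\) to \(l\) within a cell only if \(j\) and \(l\) are nearly tied. Thus, for \(y,y'\) in one cell and \(v\in V\),
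\[
|v\cdot\{\pi(y')-\pi(y)\}|\le\sum_{j<l}|v_j-v_l|\,P(|y_j-y_l-W_j+W_l|\le Ch).
\]
The integral of the right side along \(y=x+tv\) is \(O(h)\). Hence \(|\sum_jT_j(\bar\pi_j-\pi_j)|\lesssim h\) on \(D\).

Substituting \(y=x+t(z-x)\) in (2.3) shows that \(T_j\) has a kernel bounded by \(C|x-y|^{1-d}\). The noise at \(x\) is therefore conditionally sub-Gaussian, with variance proxy at most a constant times
\[
\frac1{nh^d}\sum_{\text{cells meeting }D}\Big(\int_{\text{cell}}|x-y|^{1-d}dy\Big)^2\lesssim
\begin{cases}1/n,&d=1,\\ \log n/n,&d=2,\\ h^2/\log n,&d\ge3.\end{cases}\tag{A.1}
\]
For \(d\le2\) this gives the risk \(r_n\). ∎

**Proof of the upper bounds in Theorem 2(i), (iii).** We first estimate \(S-\int\varphi_1S\) on \(D_1\), for arbitrary \(\mu\). For \(k=1\), use Theorem 3 with a uniform design on \(D_2\). This also covers (i) when \(p=2\).

Now let \(k=p-1\ge2\). Devote a fraction \(1/p\) of the vectors to each chart \(j\), and take a cube containing \(D_1\). For each vector, draw a shape with probability \(q_\lambda\propto\prod_l(1+\lambda_l)^{-2}\), and then a uniformly random box \(R\) of that shape. Let \(K\) contain all coordinates but one. By (2.4),
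\[
\Xi=q_\lambda^{-1}N_\lambda B_{R,K}\,T_j\chi_R
\]
has mean \(T_j\pi_j\). Since only one coordinate is omitted from \(K\), we have \(\sum_Rv_K(R)\le2^{\lambda_{(1)}}\). Lemma 1(b) gives \(\|T_j\chi_R\|_2^2\lesssim w_\lambda^2/N_\lambda\). Hence
\[
E\|\Xi\|_2^2\lesssim\sum_\lambda q_\lambda^{-1}w_\lambda^2\,2^{\lambda_{(1)}}<\infty .
\]
Averaging independent copies of \(\Xi\) gives the risk \(O(1/n)\).

Let \(r'_n\) denote the local rate in either case. To pass to the whole simplex, note that \(W/\rho\) has surplus function \(S(\rho x)/\rho\), up to a constant. For \(\rho=1,\ldots,\lceil C_2\log n\rceil\), use \(\lfloor n/(4\rho^2)\rfloor\) vectors for the local estimator applied to \(W/\rho\), and as many for Lemma 2. This uses fewer than \(n\) vectors and gives estimators with
\[
E\int_{D_\rho}(\hat S_\rho-S)^2dx\lesssim\rho^{d+4}r'_n .
\]
Use \(\hat S_\rho\) on \(\{\rho-1\le|x|<\rho\}\), and put \(\hat A=1\) beyond the last shell. In the coordinates \(x\), the measure \(ds\) has density proportional to \(\prod_js_j\lesssim e^{-c_0|x|}\), for some \(c_0>0\). Summing over \(\rho\), with \(C_2\) large, gives the risk \(O(r_n')\). ∎

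**Proof of the upper bounds in Theorem 1 and Theorem 2(ii).** Take \(\rho=\sqrt p\log n\). Then \(D_\rho\) contains \(\Pi\log s\) whenever \(\min_js_j\ge1/n\). Since \(A\) is Lipschitz, it suffices to estimate \(S\) uniformly on \(D_\rho\). Using half of the vectors, Lemma 2 estimates \(\int\varphi_\rho S\) with mean error \(O(n^{-1/2}\log n)\), which is within all the claimed bounds.

For Theorem 1(iii), apply the cell estimator to \(W/\rho\) on \(D_1\). Evaluate it on an \(h\)-net, and extend it by the value at the nearest net point. The bias bound, (A.1) and a union bound give the error \(n^{-1/d}(\log n)^C\).

It remains to treat sequential designs, and we may assume \(k\le p-2\). Fix a chart and a centered cube of side \(L=2^r\), with \(4\rho\le L<8\rho\). Index shapes by \(\nu=\lambda-(r,\ldots,r)\), and write \(|\nu_+|=\sum_l\max(\nu_l,0)\). For an integer \(b\asymp\log n\) to be chosen, put
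\[
\varepsilon=2^{-bp},\qquad\eta_\nu=1+\max_l|\nu_l-b|,\qquad\tau_\nu=\varepsilon\,2^{\nu_{(1)}}\eta_\nu^{-d-2}.
\]
We shall construct estimates such that, with probability \(1-O(n^{-2})\),
\[
|\hat a_R-a_R|\le\tau_\nu\quad\text{for every shape }\nu\text{ and every box }R\text{ of that shape}.\tag{A.2}
\]
By the dilated form of Lemma 1(b), the uniform error in \(T_j\pi_j\) is then at most a constant times
\[
\sum_\nu Lw_\lambda\tau_\nu\lesssim\varepsilon\sum_{\nu\in\mathbb Z^d}\eta_\nu^{-d-1}\lesssim\varepsilon .\tag{A.3}
\]
This bound holds everywhere on \(D_\rho\), because \(T_jf\) is continuous for bounded \(f\).

If \(\tau_\nu\ge1\), take \(\hat a_R=0\). The other shapes satisfy \(-r\le\nu_l\lesssim\log n\), so there are at most \((\log n)^C\) of them. We treat each separately and write \(\tau=\tau_\nu\).

*Step 1: examining a box.* Put \(v(R)=\min_{|K|=k-1}v_K(R)\). We claim that, with probability \(1-O(n^{-3})\), both \(\mu(R^*)\) and \(a_R\) can be estimated within \(\tau/4\) from at most
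\[
C\{v(R)+\tau\}\tau^{-2}\log n\tag{A.4}
\]
new vectors.

For any values \(u_l\in(-\infty,\infty]\), \(l\notin K\), the event
\[
\{W_j-W_l\in R_l^*\text{ for }l\in K,\quad W_j-W_l\in I_l(u_l)\text{ for }l\notin K\}
\]
is observable with \(k\) weighings. Its probability is at most \(v_K(R)\), with equality when all \(u_l=\infty\). Moreover, \(\mu(R^*)\) is a signed sum of at most \(2^d\) such probabilities.

By Bernstein's inequality, \(C\tau^{-1}\log n\) vectors give estimates with \(|\hat v_K-v_K|\le(v_K+\tau)/2\) for all \(K\). Select the \(K\) with the smallest estimate. By (2.4) and Bernstein's inequality again, \(C(\hat v_K+\tau)\tau^{-2}\log n\) further vectors give the stated accuracy. This proves the claim.

*Step 2: the cost of many boxes.* For any \(M\) distinct boxes of one shape,
\[
\sum_Rv(R)\lesssim M^{(p-k)/d}.\tag{A.5}
\]
For \(k=1\) this is trivial. For \(k\ge2\), the Loomis–Whitney inequality [14] states that a finite set \(G\subset\mathbb Z^d\) and its coordinate projections \(G_K\) satisfy
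\[
|G|^{\binom{d-1}{k-2}}\le\prod_{|K|=k-1}|G_K| .
\]
Let \(G\) index the boxes with \(v(R)\ge v\). Each \(G_K\) indexes disjoint events of probability at least \(v\), so \(|G_K|\le1/v\). Hence \(|G|\le v^{-d/(k-1)}\). The \(i\)th largest value of \(v(R)\) is thus at most \(i^{-(k-1)/d}\), and (A.5) follows by summation.

*Step 3: the search.* We use a branching search in the manner of [13]. Start by examining all boxes of shape \(\min(\nu,0)\); there are at most \(L^d\). Move to the shape \(\nu\) by raising one entry at a time. At each stage, keep the boxes whose estimated mass is at least \(\tau/2\), bisect them, and examine the halves. At the last stage use the estimated coefficients, and put \(\hat a_R=0\) for the boxes not reached. If the supply of vectors runs out, stop and put \(\hat A=1\).

At most \(n\) examinations take place, so all of them succeed with probability \(1-O(n^{-2})\). On that event, discarded boxes have mass below \(\tau\), and kept boxes have mass at least \(\tau/4\). The sets \(R^*\) are nested under bisection. Hence Lemma 1(a) gives (A.2), provided the supply suffices.

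*Step 4: the total cost.* Fix \(a\in(0,1)\). By the tail bound in Lemma 2, \(\sum_Q\mu(Q)^a\lesssim1\), where \(Q\) runs over the unit lattice cubes of the chart. Each \(Q\) meets \(O(2^{|\nu'_+|})\) sets \(R^*\) of a given shape \(\nu'\). Subadditivity of \(x^a\) and Hölder's inequality give
\[
\sum_R\mu(R^*)^a\le\sum_Q\sum_R\mu(R^*\cap Q)^a\lesssim2^{(1-a)|\nu'_+|}.
\]
At a stage after the first, with shape \(\nu'\), the number of boxes examined therefore satisfies
\[
M\lesssim\min\{\tau^{-1},\ \tau^{-a}2^{(1-a)|\nu'_+|}\}.
\]
In particular \(M\tau\lesssim1\). By (A.4) and (A.5), the stage costs at most \(C\tau^{-2}M^{(p-k)/d}\log n\) vectors.

The first stages of all shapes together cost at most \(\varepsilon^{-2}(\log n)^C\). If \(k=p-2\), the trivial bound \(M\le(L2^{\nu_{(1)}})^d\) shows that all other stages also cost at most \(\varepsilon^{-2}(\log n)^C\). We may then take \(\varepsilon\asymp n^{-1/2}(\log n)^C\), which proves the upper bound in Theorem 1(ii).

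Now let \(k\le p-3\). Later stages occur only if \(\nu_{(1)}>0\). For such a shape put
\[
t=\nu_{(1)}-b,\qquad g=d\nu_{(1)}-|\nu_+|\ge0 .
\]
Then \(\eta_\nu\le1+2(|t|+g)\). Indeed, an entry \(\nu_l\ge0\) is within \(|t|+g\) of \(b\). If \(\nu_l<0\), then \(g\ge b+t\), and so \(|\nu_l-b|\le r+b\le2b\le2(|t|+g)\).

The bounds on the stage costs grow geometrically, and \(\tau=2^{-bd+t}\eta_\nu^{-d-2}\). Hence the later stages of this shape cost at most
\[
C\log n\cdot2^{b(3p-2-k)}\;\eta_\nu^{C}\;2^{t\gamma(a)}\,2^{-(1-a)(p-k)g/d},
\qquad\gamma(a)=p-k-2-\frac{a\,p\,(p-k)}{d}.
\]
For \(t>0\), take \(a=d/p\), so that \(\gamma(a)=-2\). For \(t\le0\), take \(a=d/\{2p(p-k)\}\), so that \(\gamma(a)\ge1/2\). In both cases the product of the last two factors decays exponentially in \(|t|+g\), and hence in \(\eta_\nu\). The sum over \(\nu\) is therefore \(O(2^{b(3p-2-k)}\log n)\). Since \(2p<3p-2-k\), the first stages are negligible.

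The supply thus suffices if \(2^{b(3p-2-k)}\) is a sufficiently small multiple of \(n/\log n\). This gives \(\varepsilon\asymp(\log n/n)^\kappa\), and (A.3) proves the upper bound in Theorem 1(i).

The loss is bounded on the exceptional event, and Lemma 2 controls a second moment. The same bounds therefore hold for the root mean square of the uniform error. This gives the upper bounds in Theorem 2(ii). ∎

For the lower bounds we perturb \(S\). Write \(\partial^*=(-1)^d\partial_1\cdots\partial_p\), and extend functions on \(V\) to \(\mathbb R^p\) through \(\Pi\).

**Lemma 3.** *Let \(F_0(x)=\ell_0(e^x)\) be smooth and arise from an extreme value law. Let \(\zeta\in C_c^\infty(V)\) satisfy \(\partial^*(F_0e^\zeta)\ge0\). Then \(F_0e^\zeta\) also arises from an extreme value law with standard exponential margins. The density of its vector \(W\) is a fixed positive multiple of \(\partial^*\log F_0+\partial^*\zeta\).*

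**Proof.** Under \(F_0\), the vector \(\log Y\) is the componentwise minimum of a Poisson process on \((-\infty,\infty]^p\). Its intensity \(\Lambda_0\) gives mass \(F_0(x)\) to \(\bigcup_j\{z_j\le x_j\}\) and has density \(\partial^*F_0\) on \(\mathbb R^p\).

Put \(G=F_0(e^\zeta-1)\). This function has compact support on every coordinate line, and it is multiplied by \(e^t\) when \(t\) is added to all coordinates. So \(\partial^*G\) is integrable on each set \(\{z_j\le x_j\}\). Its integral over \(\{z_j\le x_j,\ j\in I\}\) is zero when \(I\) is a nonempty proper subset of the indices, and is \((-1)^dG(x)\) when \(I\) is the full set. By inclusion and exclusion, its integral over \(\bigcup_j\{z_j\le x_j\}\) is \(G(x)\).

Thus the nonnegative intensity \(\Lambda_0+\partial^*G\,dz\) generates \(F_0e^\zeta\) and has the same margins as \(\Lambda_0\). For the last assertion, differentiate the distribution function \(\pi_j=\partial_jS\) in chart \(j\). ∎

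Fix a cube \(Q_0\subset V\); for Theorem 3, take it inside \(D\). Let \(F_0=(\sum_je^{2x_j})^{1/2}\). Both \(\partial^*F_0\) and \(\partial^*\log F_0\) are positive and continuous. Call \(\zeta\) *admissible* if it is smooth, supported in \(Q_0\), and has a sufficiently small \(C^p\) norm. Then Lemma 3 applies, and the density of \(W\) is bounded below on each bounded set, uniformly in \(\zeta\). Moreover, \(|A_\zeta-A_{\zeta'}|\asymp|\zeta-\zeta'|\).

For a nonempty proper subset \(I\) of the indices, let \(\partial_I\) denote the derivative in the direction \(\Pi1_I\). Choose a nonzero smooth function \(\psi_0\) supported inside the unit cube of \(V\), and put
\[
\psi=\Big(\prod_I\partial_I\Big)\psi_0 .
\]
Taking Fourier transforms shows that \(\psi\ne0\). Divide \(Q_0\) into \(M\asymp h^{-d}\) cubes \(Q\) of side \(h\) with corners \(z_Q\), and put \(\psi_Q=\psi\{(\cdot-z_Q)/h\}\).

Given the past and the external randomization, the weighings of one vector form a decision tree with at most \(p^k\) leaves. Up to null sets, a leaf is an event \(\{W\in E\}\). Here \(E\) is an intersection of at most \(kd\) half-spaces \(\{z_a-z_l\le\text{const}\}\), in each of which \(a\) is one of the observed winners. Call \(Q\) *visible* if \(\int_E\partial^*\psi_Q\ne0\) for some leaf \(E\).

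**Lemma 4.** *Each tree has \(O(1)\) visible cubes. Suppose that \(k\le p-1\), and that \(\zeta\) and the functions \(\zeta^Q=\zeta\pm\theta\psi_Q\) are admissible, with one sign chosen for each \(Q\). Then, for every sequential design, the laws of the data satisfy*
\[
\frac1M\sum_Q\mathrm{KL}(P_\zeta,P_{\zeta^Q})\lesssim n\theta^2h^{p-2-k}.\tag{A.6}
\]

**Proof.** Fix \(E\) and \(Q\). Join the indices \(a\) and \(l\) if a defining hyperplane \(\{z_a-z_l=\text{const}\}\) of \(E\) meets \(Q\).

Suppose that this graph is disconnected, and let \(I\) be a component. On \(Q\), the indicator of \(E\) agrees with a function that is invariant under translation along \(\Pi1_I\). But \(\partial^*\psi_Q\) is the \(\partial_I\)-derivative of a function supported in \(Q\). Hence \(\int_E\partial^*\psi_Q=0\).

If the graph is connected, the \(d\) hyperplanes of a spanning tree meet in a single point, which is within \(O(h)\) of \(Q\). There are \(O(1)\) such points, which proves the first claim.

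For a visible cube, the two probabilities of \(E\) differ by at most \(C\theta h^{-p}|E\cap Q|\). At least \(p-k\) indices \(l\) are not winners at this leaf, and \(E\) is stable under increasing those \(z_l\). Any \(p-k\) of the directions \(\Pi e_l\) are linearly independent. So \(E\) contains \(\gtrsim h^{-(p-k)}\) disjoint translates of \(E\cap Q\) inside a fixed bounded set. Consequently both probabilities of \(E\) are \(\gtrsim h^{-(p-k)}|E\cap Q|\).

The chi-square divergence for one vector is therefore at most a constant times
\[
\sum_E\theta^2h^{-2p}h^{p-k}|E\cap Q|=\theta^2h^{-k-1}.
\]
It is zero for invisible cubes. Sum over \(Q\), apply the chain rule under \(P_\zeta\), and divide by \(M\). ∎

**Proof of the lower bounds.** Two facts from [21, Chapter 2] are used. The two error probabilities of any test between \(P\) and \(P'\) sum to at least \(\frac12e^{-\mathrm{KL}(P,P')}\). Also, for any event \(F\),
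\[
\mathrm{KL}(P,P')\ge P(F)\log\{1/P'(F)\}-\log2 .
\]
For \(\omega\in\{0,1\}^M\), put \(\zeta_\omega=\theta\sum_Q\omega_Q\psi_Q\). These functions are admissible when \(\theta\le c_1h^p\), with \(c_1\) small. Let \(\omega^Q\) denote \(\omega\) with the entry \(Q\) changed.

*The parametric bounds.* Take a single fixed bump of height \(n^{-1/2}\). The two laws of \(W\) have divergence \(O(1/n)\), and the data are generated from the vectors \(W_i\). The two-point argument gives the lower bounds in Theorem 1(ii) and Theorem 2(i), and those for \(p=2\).

*Integrated error, \(k\le p-3\).* Take \(h\asymp n^{-1/(3p-2-k)}\) and \(\theta=c_1h^p\). The right side of (A.6) is bounded. The squared distance between two hypotheses is \(\gtrsim\theta^2h^d\) times their Hamming distance. Decode an estimator by its nearest hypothesis and test each entry, as in Assouad's lemma. By Jensen's inequality, the risk is at least a constant times
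\[
\theta^2h^d\sum_Q2^{-M}\sum_\omega e^{-\mathrm{KL}(P_\omega,P_{\omega^Q})}\gtrsim\theta^2\asymp n^{-2\kappa}.\tag{A.7}
\]

*Integrated error, \(k=p-2\).* Take \(\theta=n^{-1/2}\), and superpose such families at all scales \(h_i\asymp B^{-i}\) with \(h_i\ge n^{-1/(4p)}\). Here \(B\) is a large fixed integer. The sums have \(C^p\) norm \(O(n^{-1/4})\), so they are admissible.

Let \(g_i\) be any linear combination of the bumps at scale \(h_i\). Since \(\psi\) is a derivative, integration by parts gives
\[
|\langle g_i,g_{i'}\rangle|\lesssim B^{-|i-i'|}\|g_i\|_2\|g_{i'}\|_2 .
\]
Hence \(\|\sum_ig_i\|_2^2\ge\frac12\sum_i\|g_i\|_2^2\) for large \(B\). The right side of (A.6) is bounded at every scale. So each of the \(\asymp\log n\) scales contributes \(\gtrsim\theta^2\) as in (A.7), and the risk is \(\gtrsim\log n/n\).

This completes Theorem 2. It also completes Theorem 3: an iid design is a nonsequential design with \(k=1\), and the perturbations have integral zero, so their distances in \(L^2(D)\) are unchanged modulo constants.

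*Theorem 1(i).* Take \(h\asymp(c_2\log n/n)^{1/(3p-2-k)}\) and \(\theta=c_1h^p\). Distinct hypotheses are at uniform distance \(\gtrsim\theta\). Suppose that the maximal risk is below a sufficiently small multiple of \(\theta\). By Markov's inequality, the nearest hypothesis \(\hat\omega\) then satisfies \(P_\omega(\hat\omega=\omega)\ge1/2\) for every \(\omega\).

For fixed \(\omega\), the events \(\{\hat\omega=\omega^Q\}\) are disjoint. At least half of them therefore have \(P_\omega\)-probability at most \(2/M\). For those \(Q\),
\[
\mathrm{KL}(P_{\omega^Q},P_\omega)\ge\tfrac12\log(M/2)-\log2 .
\]
The map \((\omega,Q)\mapsto(\omega^Q,Q)\) is a bijection. So the average of \(\mathrm{KL}(P_\omega,P_{\omega^Q})\) over \(\omega\) and \(Q\) is \(\gtrsim\log M\asymp\log n\). By (A.6) it is \(\lesssim c_2\log n\), a contradiction for small \(c_2\). Hence \(U_{n,k}\gtrsim\theta\asymp(\log n/n)^\kappa\).

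*Theorem 1(iii).* In a nonsequential design, the \(n\) trees depend only on the external randomization. By Lemma 4, they have \(O(n)\) visible cubes in all. Take \(M\) to be a large multiple of \(n\), so that \(h\asymp n^{-1/d}\). Then some cube \(Q\), with corner \(z\), is invisible to all the trees with probability at least \(1/2\).

Replace \(F_0\) by the asymmetric logistic model
\[
F_Q(x)=c_3\Big(\sum_je^{(x_j-z_j)/h}\Big)^h+\sum_j(1-c_3e^{-z_j})e^{x_j},
\]
where the constant \(c_3>0\) is so small that the coefficients in the last sum are positive for all \(z\in Q_0\). On \(Q\), direct differentiation gives \(\partial^*F_Q\gtrsim h^{-d}\). There \(F_Q\) is bounded, and its derivatives of order \(i\ge1\) are \(O(h^{1-i})\).

Let \(\zeta=c_4h\psi_Q\). By Leibniz's rule, \(|\partial^*\{F_Q(e^\zeta-1)\}|\lesssim c_4h^{-d}\) on \(Q\). So Lemma 3 applies for small \(c_4\). The two dependence functions are at uniform distance \(\gtrsim h\), and their densities of \(W\) differ by a multiple of \(\partial^*\psi_Q\). When \(Q\) is invisible, the data have the same law under both. Hence \(U_{n,k}^\circ\gtrsim n^{-1/d}\). ∎

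**Proof of Remark 2.** For the smooth laws used above, the failure time is exponential with rate \(A(s)\) and is independent of the winner. Its law is affected only by the cube containing \(x=\Pi\log s\), and it adds \(O(\theta^2)\) to the divergence for that cube.

For complete rankings with positive weights, the leaves are the \(p!\) cones with apex \(x\). The graph argument of Lemma 4 shows that only cubes within \(O(h)\) of \(x\) are visible. If some weight is zero, the graph is disconnected and no cube is visible. When a visible cube exists, each cone has probability bounded below under admissible perturbations. The divergence is then \(O(\theta^2h^{-2p}h^{2d})=O(\theta^2h^{-2})\).

In both cases the conclusions of Lemma 4 hold with \(k=1\), and the lower bounds follow as before. ∎

## References

[1] P. Capéraà, A.-L. Fougères, C. Genest, A nonparametric estimation procedure for bivariate extreme value copulas, Biometrika 84 (1997) 567–577.

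[2] B. Delyon, A. Juditsky, On minimax wavelet estimators, Appl. Comput. Harmon. Anal. 3 (1996) 215–228.

[3] B. Fang, A. Guntuboyina, B. Sen, Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation, Ann. Statist. 49 (2021) 769–792.

[4] J.-D. Fermanian, Nonparametric estimation of competing risks models with covariates, J. Multivariate Anal. 85 (2003) 156–191.

[5] M. Fosgerau, D. McFadden, M. Bierlaire, Choice probability generating functions, J. Choice Model. 8 (2013) 1–18.

[6] F. Gao, J.A. Wellner, Global rates of convergence of the MLE for multivariate interval censoring, Electron. J. Stat. 7 (2013) 364–380.

[7] C. Genest, J. Segers, Rank-based inference for bivariate extreme-value copulas, Ann. Statist. 37 (2009) 2990–3022.

[8] P. Groeneboom, J.A. Wellner, Information Bounds and Nonparametric Maximum Likelihood Estimation, Birkhäuser, Basel, 1992.

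[9] G. Gudendorf, J. Segers, Nonparametric estimation of an extreme-value copula in arbitrary dimensions, J. Multivariate Anal. 102 (2011) 37–47.

[10] G. Gudendorf, J. Segers, Nonparametric estimation of multivariate extreme-value copulas, J. Statist. Plann. Inference 142 (2012) 3073–3085.

[11] P. Hall, A. Yatchew, Nonparametric estimation when data on derivatives are available, Ann. Statist. 35 (2007) 300–323.

[12] J.J. Heckman, B.E. Honoré, The identifiability of the competing risks model, Biometrika 76 (1989) 325–330.

[13] E. Kushilevitz, Y. Mansour, Learning decision trees using the Fourier spectrum, SIAM J. Comput. 22 (1993) 1331–1348.

[14] L.H. Loomis, H. Whitney, An inequality related to the isoperimetric inequality, Bull. Amer. Math. Soc. 55 (1949) 961–962.

[15] R.L. Matzkin, Nonparametric identification and estimation of polychotomous choice models, J. Econometrics 58 (1993) 137–168.

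[16] D. McFadden, Modelling the choice of residential location, in: Spatial Interaction Theory and Planning Models, North-Holland, Amsterdam, 1978, pp. 75–96.

[17] D. McFadden, Econometric models of probabilistic choice, in: Structural Analysis of Discrete Data with Econometric Applications, MIT Press, Cambridge, MA, 1981, pp. 198–272.

[18] M.H. Neumann, Multivariate wavelet thresholding in anisotropic function spaces, Statist. Sinica 10 (2000) 399–431.

[19] J. Pickands, Multivariate extreme value distributions, Bull. Internat. Statist. Inst. 49 (1981) 859–878.

[20] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[21] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[22] D. Zhang, M.T. Wells, L. Peng, Nonparametric estimation of the dependence function for a multivariate extreme value distribution, J. Multivariate Anal. 99 (2008) 577–588.
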